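# Mining top-*K* frequent itemsets regardless of arrival order

Claude

*Autonomous unpublished manuscript*

**Abstract** Stream mining algorithms are often tested for whether their results depend on the arrival order of the transactions. We ask how much memory it takes to guarantee that they do not. Consider one-pass mining of the top *K* itemsets of a fixed size $l$, with support error $\epsilon$, from transactions of at most $t$ items. We show that the optimal memory is $t^D/\epsilon^2$ up to logarithmic factors, where $D$ is the least degree of a polynomial approximating the AND of $l$ bits within $\epsilon$. This holds when there are at least $t/\epsilon^2$ items, the stream is longer than a fixed polynomial in $t/\epsilon$, and $\epsilon<1/2$ stays away from $l$ critical values. The algorithm is deterministic, and the lower bound also covers randomized algorithms. If the result may depend on the order, then about $\min\{t^l/\epsilon,\,t/\epsilon^2\}$ is enough. For a sliding window of sufficiently large batches, we show that the optimal memory is multiplied by the number of batches.

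**Keywords** Data stream · Top *K* frequent itemset mining · Arrival order · Approximate degree · Lower bound · Sliding window

## 1. Introduction

The support of an itemset is the fraction of transactions that contain it, so it does not depend on their order. A data stream algorithm, however, has to discard information as it goes, and what it discards usually depends on what came first. Two sites that receive the same transactions in different orders may therefore publish different results.

Wong and Fu (2006) studied the mining of the $K$ most frequent itemsets of each size $l$, both over an entire stream and over a sliding window. In one experiment they presented a data set in seven orders, including reversed, random, frequent first and frequent last. Their two algorithms had perfect recall and precision in all seven, and they described them as insensitive to the arrival order. Two competing algorithms varied with the order. It is natural to ask whether this property can be guaranteed on all data.

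**Problem:** Read a stream of transactions once and return the top $K$ $l$-itemsets with support error at most $\epsilon$, so that the result depends only on the multiset of transactions. How much memory is needed?

The designer is free to choose which approximate result belongs to each data set. A lower bound must therefore cover every possible way of rounding supports and breaking ties.

Let $t$ be the maximum transaction size, $d$ the number of items and $n$ the stream length. We treat $l$ as a constant. Our contributions are the following.

(1) We give a deterministic order-insensitive algorithm with $O(t^D\epsilon^{-2}\log d)$ counters (Theorem 1). Here $D$ is the $\epsilon$-approximate degree of the AND of $l$ bits, and $\epsilon$ is bounded away from the values at which this degree jumps.

(2) We prove that $\Omega(t^D/\epsilon^2)$ bits are necessary for such $\epsilon$, when $d\ge t/\epsilon^2$ and $n$ exceeds a polynomial in $t/\epsilon$ (Theorem 2). Deterministic algorithms need a further factor $\log n$, so our algorithm is optimal among them within a factor $O(\log d)$.

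(3) We show that hiding the estimated supports does not avoid the cost. For $K\le 1/(36\epsilon)$, the lower bound holds for the bare list of itemsets, with a constant factor lost in $\epsilon$ (Theorem 3).

(4) For a window of $n_B$ sufficiently large batches, we show that both bounds are multiplied by $n_B$ (Theorem 4). Keeping a separate summary of every batch is thus essentially optimal.

## 2. Order-sensitive versus order-insensitive algorithms

A *database* is a multiset of $n$ transactions. A transaction is a possibly empty set of at most $t$ of the $d$ items. We assume $l\le t\le d$, $d\ge2$ and $1\le K\le\binom dl$. We write $s(X)$ for the support of $X$, and $s_K$ for the $K$-th greatest support of an $l$-itemset. Logarithms are to base 2.

**Definition 1.** An *answer* lists $K$ distinct $l$-itemsets with an estimate for each. It is *$\epsilon$-correct* if each estimate is within $\epsilon$ of the support, and no unlisted $l$-itemset has support exceeding the smallest estimate by more than $\epsilon$.

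If all supports are estimated within $\epsilon$, the $K$ greatest estimates give such an answer. In any $\epsilon$-correct answer, the greatest estimate is within $\epsilon$ of $s_1$, and every listed itemset has support at least $s_K-2\epsilon$.

**Definition 2.** An algorithm is *order-insensitive* if every database has an $\epsilon$-correct answer, called its *canonical answer*, which the algorithm returns with probability at least $2/3$ on each ordering of that database.

This is the property tested by rerunning an algorithm on permuted data. Suppose that independent runs on any two orderings, equal or not, agree with probability at least $2/3$. Then each ordering has an answer of probability at least $2/3$. These answers coincide, since otherwise two runs would disagree with probability at least $4/9$.

An algorithm *uses $S$ bits* if it is in one of at most $2^S$ states between transactions. We do not charge for fixed tables, working space, the position in the stream or the random string.

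For $0\le j\le l$, let

$$E_j=\min_{\deg p\le j}\ \max_{\zeta\in\{0,1\}^l}|p(\zeta)-\zeta_1\zeta_2\cdots\zeta_l|,$$

where $p$ ranges over real polynomials. Then $E_0=1/2$, $E_{l-1}=2^{-l}$ and $E_l=0$. Fix a margin $\gamma\in(0,1)$. Our bounds match when $D\in\{1,\dots,l\}$ satisfies

$$E_D\le(1-\gamma)\epsilon\qquad\text{and}\qquad\epsilon\le(1-\gamma)E_{D-1}.\tag{1}$$

Every $\epsilon\in(0,1/2)$ other than $E_1,\dots,E_{l-1}$ satisfies (1) for some $D$ and $\gamma$. Every $\epsilon\le2^{-l-1}$ satisfies it with $D=l$ and $\gamma=1/2$. The constants in our memory bounds, and the sufficiently large constant $C$ below, depend only on $l$ and $\gamma$.

For example, when $l=4$ the values $E_0,\dots,E_3$ are $1/2,\ 3/8,\ 1/6,\ 1/16$. The exponent $D$ is then 2 at $\epsilon=0.2$, 3 at $\epsilon=0.1$ and 4 at $\epsilon=0.01$. In general $D=\Theta(\sqrt{l\log(1/\epsilon)})$ for $2^{-l}\le\epsilon\le1/3$, with absolute constants (Kahn et al., 1996; Buhrman et al., 1999).

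The following table compares the two kinds of algorithms, omitting logarithmic factors.

| Method | Order-insensitive | Memory |
|---|---|---|
| Counters on the $l$-subsets (Misra and Gries, 1982) | no | $t^l/\epsilon$ |
| Random or deterministic sample (Vitter, 1985; Bagchi et al., 2007) | no | $t/\epsilon^2$ |
| Optimum, under (1) and for large enough $d$ and $n$ | yes | $t^D/\epsilon^2$ |

For single items, order-insensitivity raises the memory from $1/\epsilon$ to $1/\epsilon^2$. For itemsets and small $\epsilon$, one pays both the factor $t^l$ of counting and the factor $1/\epsilon^2$ of sampling.

## 3. Polynomial-based algorithm

The algorithm combines two known ideas. Supports of long itemsets can be approximated from those of short ones, as in approximate inclusion-exclusion (Linial and Nisan, 1990) and in the private release of marginals (Thaler et al., 2012). The short itemsets of a transaction can be stored in a one-probe dictionary.

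**Lemma 1** (Buhrman et al., 2002). *Let $0<\eta\le1/4$. The subsets of size at most $\sigma$ of a universe of size $u\ge2$ can be encoded by strings of $O(\sigma\eta^{-2}\log u)$ bits, so that any membership query can be answered with error probability at most $\eta$ by reading one bit. The location of this bit depends only on the query and on coin tosses.*

Let $p(\zeta)=\sum_{|J|\le D}c_J\prod_{i\in J}\zeta_i$ attain $E_D$. Put $\Lambda=\sum_J|c_J|$ and $\eta=\min\{1/4,\gamma\epsilon/\Lambda\}$. We apply Lemma 1 to the universe of nonempty itemsets with at most $D$ items. It has size at most $d^D$, and a transaction $T$ contains at most $t^D$ of its members. Let $\mathrm{code}(T)$ encode these members.

The probability that the query for $Y$ answers yes is an affine function $L_Y$ of the stored string. Hence

$$|L_Y(\mathrm{code}(T))-\mathbf 1[Y\subseteq T]|\le\eta.\tag{2}$$

Set $L_\emptyset=1$. For an $l$-itemset $X$ in sorted order, let $X_J$ consist of its items in the positions $J$.

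**Algorithm 1** Polynomial-based algorithm

1. $F\leftarrow$ the zero vector
2. **for** every transaction $T$ **do** $F\leftarrow F+\mathrm{code}(T)$
3. on demand, after $n$ transactions, let $\tilde s(X)=\sum_Jc_JL_{X_J}(F/n)$ for each $l$-itemset $X$
4. output the $K$ itemsets of greatest $\tilde s$ with their estimates, breaking ties lexicographically

### 3.1. Analysis

**Theorem 1.** *If $1\le D\le l$ and $E_D\le(1-\gamma)\epsilon$, where $\epsilon<1/2$, then Algorithm 1 is deterministic and order-insensitive. It keeps $O(t^D\epsilon^{-2}\log d)$ counters with values in $\{0,\dots,n\}$.*

**Proof:** The vector $F$ is a sum over the transactions, so it does not depend on their order. Its length is given by Lemma 1. Averaging the error of $p$ over the transactions gives $|s(X)-\sum_Jc_Js(X_J)|\le E_D$. Averaging (2) gives $|L_Y(F/n)-s(Y)|\le\eta$. Thus $|\tilde s(X)-s(X)|\le E_D+\Lambda\eta\le\epsilon$ for every $X$. □

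The encoding in Lemma 1 is not explicit, and we make no claim about running time. When $d$ is small, one can instead count all itemsets of size at most $D$ exactly, with at most $d^D$ counters.

## 4. Lower bound

The proof has two steps. We first show that, after a small perturbation of the data, the canonical answer of an $S$-bit algorithm is governed by $O(S)$ averages over the transactions. We then show that any small set of averages misses some frequent itemset.

### 4.1. Analysis of an order-insensitive algorithm

Fix an order-insensitive algorithm that uses $S$ bits, and a list $\mathcal T$ of $N\ge2$ transactions, with repetitions allowed. Assume $n\ge(4N)^{18}$, and set

$$h=\lfloor n^{1/9}\rfloor,\qquad M=n/h,\qquad m=h^3,\qquad\tau=\frac1{4h},\qquad n_0=n-3NM.$$

Then $h\ge16N^2$, $M\ge h^8$ and $\log h\ge(\log n)/10$.

A vector $z\in\mathbb Z_{\ge0}^N$ with $\|z\|_1\le n$ represents the database with $z_i$ copies of the $i$-th transaction, padded to size $n$ with empty transactions. Let $g(z)$ be its canonical answer. Let $U,U'$ be independent and uniform on $[0,M]^N$. For a set $A$ of answers and $y\in\mathbb R^N$, define

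$$\Phi_A(y)=\Pr\big[g(\lfloor y+U+U'\rfloor)\in A\big].$$

The floor is taken coordinatewise, and the event is false where $g$ is undefined.

**Lemma 2.** *The function $\Phi_A$ is continuously differentiable, $|\partial_i\Phi_A|\le1/M$, and*

$$|\Phi_A(y+x)-\Phi_A(y)-\langle\nabla\Phi_A(y),x\rangle|\le\|x\|_1^2/M^2.$$

**Proof:** Define $H_i$ in the same way as $\Phi_A$, but with the coordinate $U_i$ replaced by 0. The total variation distance between $U'$ and $U'+x$ is at most $\|x\|_1/M$. So $H_i$ is $(1/M)$-Lipschitz in the $\ell_1$ norm, with values in $[0,1]$. Since $\Phi_A(y)=M^{-1}\int_0^MH_i(y+ue_i)\,du$, we have

$$\partial_i\Phi_A(y)=\frac{H_i(y+Me_i)-H_i(y)}M.$$

This is bounded by $1/M$ and is $(2/M^2)$-Lipschitz. Integrating from $y$ to $y+x$ gives the inequality. □

Let $\Sigma=\{y\ge0:\|y\|_1=n_0\}$. Consider all vectors $M\nabla\Phi_A(y)$, where $A$ is any set of answers and $y\in\Sigma$. They lie in $[-1,1]^N$. From these choose vectors

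$$a_j=M\nabla\Phi_{A_j}(y_j),\qquad j=1,\dots,k,$$

each at Euclidean distance more than $\tau$ from the span of the earlier ones, until no further choice is possible. Then $k\le N$, and all the vectors considered are within $\tau$ of the span of $a_1,\dots,a_k$.

**Lemma 3.** *For any reals $v_1,\dots,v_k$, at most $h^{-k}m^N$ points $x\in\{0,\dots,m-1\}^N$ satisfy $|\langle a_j,x\rangle-v_j|\le1$ for all $j$.*

**Proof:** The Gram determinant of $a_1,\dots,a_k$ is at least $\tau^{2k}$. By the Cauchy–Binet formula, the matrix with these rows has a $k\times k$ minor of absolute value at least $(\tau/\sqrt N)^k$.

For the points counted, the disjoint cubes $x+[0,1)^N$ lie in

$$\{x'\in[0,m]^N:\ |\langle a_j,x'\rangle-v_j|\le2N\text{ for all }j\}.$$

Integrating first over the $k$ coordinates of the minor, we find that this set has volume at most

$$m^{N-k}(4N)^k(\sqrt N/\tau)^k=m^N(16N^{3/2}/h^2)^k\le m^Nh^{-k}.\qquad\square$$

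The next lemma reads the values $\langle a_j,x\rangle$ from the memory of the algorithm. It amplifies the success probability and reuses the same states for many continuations, a device used by Goldwasser et al. (2020).

**Lemma 4.** *We have $k\le280S$. If the algorithm is deterministic, then $k\le20S/\log n$.*

**Proof:** Let $r=1$ in the deterministic case. Otherwise let $r=\lceil18\ln n\rceil\le14\log n$. Given $x\in\{0,\dots,m-1\}^N$, run $r$ independent copies of the algorithm on the transactions of $x$, in a fixed order and padded to length $Nm$. Record the $r$ states.

Let $z=\lfloor y_j+U+U'\rfloor$. As $\|z\|_1\le n_0+2NM\le n-Nm$, we can continue every copy with the transactions of $z$, pad to length $n$, and take the most common answer. For fixed $x$ and $z$, Hoeffding's inequality shows that this answer differs from $g(x+z)$ with probability at most $e^{-r/18}\le1/n$. In the deterministic case it never differs.

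Let $p_j(x)$ be the probability, over $U$ and $U'$ only, that this answer lies in $A_j$. Taking the expectation over the random strings of the copies,

$$\mathbb E\,|p_j(x)-\Phi_{A_j}(y_j+x)|\le1/n.$$

Call $x$ *good* if this difference is at most $1/(2M)$ for every $j$. By Markov's inequality, $x$ fails to be good with probability at most $2kM/n\le2N/h\le1/2$. We can therefore fix the random strings so that at least half of the points $x$ are good. For a good $x$, Lemma 2 gives

$$\big|\langle a_j,x\rangle-M\big(p_j(x)-\Phi_{A_j}(y_j)\big)\big|\le\frac12+\frac{(Nm)^2}M\le1.\tag{3}$$

Now $p_j(x)$ depends on $x$ only through the recorded states. By Lemma 3, each of the at most $2^{rS}$ tuples of states comes from at most $h^{-k}m^N$ good points. Hence $k\log h\le rS+1$. If $k\ge1$, then $rS\ge\frac12k\log h\ge k(\log n)/20$, and both claims follow. □

We now regard each $a_j$ as a function on $\mathcal T$. For a measure $\mu$ on $\mathcal T$ and a nonempty itemset $Y$, write $\mu(Y)$ for the mass of the transactions containing $Y$. Put $\xi=2n^{-1/18}$.

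**Lemma 5.** *Let $\mu,\mu'$ be probability distributions on $\mathcal T$ under which each $a_j$ has the same mean. There are two databases with the same canonical answer in which every nonempty itemset $Y$ has support within $\xi$ of $\mu(Y)$ and of $\mu'(Y)$, respectively.*

**Proof:** Let $A=\{g(\lfloor n_0\mu+u\rfloor):u\in[0,2M]^N\}$, so that $\Phi_A(n_0\mu)=1$. The segment from $n_0\mu$ to $n_0\mu'$ lies in $\Sigma$, and $\mu'-\mu$ is orthogonal to every $a_j$. Integrating the gradient along this segment gives

$$|\Phi_A(n_0\mu')-\Phi_A(n_0\mu)|\le\frac{n_0}M\,\tau\,\|\mu'-\mu\|_2\le2h\tau=\frac12.$$

Thus $\Phi_A(n_0\mu')>0$. So $g(\lfloor n_0\mu+u\rfloor)=g(\lfloor n_0\mu'+u'\rfloor)$ for some $u,u'\in[0,2M]^N$. These two vectors are within $5NM$ of $n\mu$ and $n\mu'$ in the $\ell_1$ norm. The errors in the supports are therefore at most $5N/h\le\xi$. □

### 4.2. Hiding a frequent itemset

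Assume $\epsilon\le(1-\gamma)E_{D-1}$, and set

$$E=E_{D-1},\qquad\kappa=\gamma E/4,\qquad q=\lfloor t/l\rfloor,\qquad Q=\min\{\lfloor\epsilon^{-2}\rfloor,\lfloor d/t\rfloor\}.$$

Let $P$ be the least prime with $P\ge\max\{q,1/\kappa\}$, and let $\rho=\lfloor\kappa P\rfloor/P$. Then $P=O(t)$ and $\kappa/2\le\rho\le\kappa<1/8$.

We use the $Qlq\le d$ items $(\beta,i,c)\in[Q]\times[l]\times[q]$. They form $Q$ *blocks*, each with $l$ *groups* of $q$ items. For every block $\beta$ and all $u_1,v_1,\dots,u_l,v_l\in\mathbb Z_P$, the list $\mathcal T$ has the transaction

$$\{(\beta,i,c):\ (u_ic+v_i)\bmod P<\rho P\}.$$

It has at most $lq\le t$ items. The length of the list is $N=QP^{2l}=O(t^{2l}/\epsilon^2)$.

Let $\pi$ be the uniform distribution on $\mathcal T$. Given the block, each of its items occurs with probability $\rho$, the items of one group are pairwise independent, and different groups are independent.

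The following lemma uses a dual polynomial in the manner of the pattern matrix method (Sherstov, 2011). The blocks supply the factor $1/\epsilon^2$, and the small density $\rho$ keeps competing itemsets infrequent.

**Lemma 6.** *Let $k\le\frac12\kappa^2(\rho/2)^lQq^D$. For any $k$ functions on $\mathcal T$, there are an $l$-itemset $X$ and nonnegative measures $\nu_0,\nu_1$ on $\mathcal T$ such that:*

*(a) both have the same total mass $W$, with $1\le W\le1+\kappa/(2\epsilon)$, and each of the $k$ functions has the same integral under both;*

*(b) $\nu_1(X)\ge2E$ and $\nu_0(X)\le\kappa$;*

*(c) $\nu_0(Y),\nu_1(Y)\le2\kappa$ for every $l$-itemset $Y\ne X$.*

**Proof:** By linear programming duality, there is a function $\psi$ on $\{0,1\}^l$ that is orthogonal to all polynomials of degree less than $D$, with $\sum|\psi|=1$ and $\psi(1,\dots,1)=E$. In particular $\sum\psi=0$. Its positive and negative parts therefore give probability distributions $\lambda_1=2\psi^+$ and $\lambda_0=2\psi^-$.

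*Step 1: two distributions for each candidate.* A *candidate* $X$ consists of one item from each group of some block $\beta$. The *pattern* of a transaction is the vector $\zeta\in\{0,1\}^l$ that records which items of $X$ it contains. For $j=0,1$, define $\mu_{X,j}$ by drawing $\zeta$ from $\lambda_j$, and then drawing from $\pi$ conditioned on block $\beta$ and pattern $\zeta$. Then

$$\mu_{X,1}(X)=2E,\qquad\mu_{X,0}(X)=0,\qquad\mu_{X,j}(Y)\le\rho\tag{4}$$

for every $l$-itemset $Y\ne X$. Indeed, $Y$ has an item outside $X$. If that item is in another block, it never occurs. If it is in block $\beta$, it is independent of the pattern and occurs with probability $\rho$.

*Step 2: an orthonormal expansion.* We work in $L^2(\pi)$. Let $Y$ be a nonempty set of items from distinct groups of a block $\beta$, and put

$$\chi_Y=\sqrt Q\;\mathbf 1[\text{block }\beta]\prod_{e\in Y}\frac{\mathbf 1[e\text{ occurs}]-\rho}{\sqrt{\rho(1-\rho)}}.$$

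The independence properties of $\pi$ make these functions orthonormal.

Let $\omega$ be the distribution of $l$ independent bits of mean $\rho$, and let $\Psi=2\psi/\omega$. Expand $\Psi$ in the orthonormal basis $\prod_{i\in J}\big((\zeta_i-\rho)/\sqrt{\rho(1-\rho)}\big)$ of $L^2(\omega)$. Its coefficients $\hat\Psi_J$ vanish for $|J|<D$. Since $|\psi|\le1/2$ and $\omega\ge\rho^l$,

$$\sum_J\hat\Psi_J^2=\sum_\zeta\frac{4\psi(\zeta)^2}{\omega(\zeta)}\le2\rho^{-l}.$$

The density of $\mu_{X,1}-\mu_{X,0}$ with respect to $\pi$ is

$$w_X=Q\,\mathbf 1[\text{block }\beta]\,\Psi(\zeta)=\sqrt Q\sum_{|J|\ge D}\hat\Psi_J\,\chi_{X_J},$$

where $X_J$ is the part of $X$ in the groups $J$.

*Step 3: choosing $X$.* Subtract from each of the $k$ given functions its mean under $\pi$. Let $\Pi$ be the orthogonal projection onto the span of the results. By the Cauchy–Schwarz inequality,

$$\|\Pi w_X\|^2\le2Q\rho^{-l}\sum_{|J|\ge D}\|\Pi\chi_{X_J}\|^2.$$

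For a uniformly random candidate $X$, the function $\chi_{X_J}$ is uniform among $Qq^{|J|}$ orthonormal functions. As $\Pi$ has rank at most $k$, the mean of $\|\Pi\chi_{X_J}\|^2$ is at most $k/(Qq^{|J|})$. Hence some candidate $X$ has

$$\|\Pi w_X\|^2\le2(2/\rho)^lk/q^D\le\kappa^2Q.$$

*Step 4: correcting the distributions.* Let $\varphi=\Pi w_X$, which has mean zero, and define

$$\nu_1=\mu_{X,1}+\varphi^-\pi,\qquad\nu_0=\mu_{X,0}+\varphi^+\pi.$$

Both have mass $1+\frac12\mathbb E_\pi|\varphi|\le1+\kappa\sqrt Q/2\le1+\kappa/(2\epsilon)$. Their difference has density $w_X-\Pi w_X$, which is orthogonal to the constants and to the $k$ centered functions. This proves (a).

A nonempty itemset occurs in at most one block, so $\pi(Y)\le1/Q$. By the Cauchy–Schwarz inequality, each correction adds at most $\|\varphi\|/\sqrt Q\le\kappa$ to its mass. Together with (4), this proves (b) and (c). □

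### 4.3. Memory consumption

**Theorem 2.** *Let $1\le D\le l$, $\epsilon\le(1-\gamma)E_{D-1}$ and $n\ge C(t^l/\epsilon)^{36}$. For every $K$, an order-insensitive algorithm uses*

$$\Omega\big(t^D\min\{\epsilon^{-2},\,d/t\}\big)$$

*bits. For deterministic algorithms the bound is larger by a factor $\log n$.*

**Proof:** For large $C$ we have $n\ge(4N)^{18}$ and $\xi<\gamma\epsilon/4$. Apply Section 4.1 to the list of Section 4.2, and suppose that $k$ satisfies the hypothesis of Lemma 6. We apply that lemma to $a_1,\dots,a_k$.

Since $\epsilon\le E-4\kappa$, the greatest supports of an $l$-itemset under $\nu_1/W$ and $\nu_0/W$ differ by at least

$$\frac{2E-2\kappa}{1+\kappa/(2\epsilon)}=2\epsilon\,\frac{E-\kappa}{\epsilon+\kappa/2}\ge2\epsilon\,\frac{E-\kappa}{E-7\kappa/2}\ge2\epsilon\Big(1+\frac\gamma2\Big).\tag{5}$$

By Lemma 5, two databases whose values of $s_1$ differ by more than $2\epsilon$ have the same canonical answer. The greatest estimate in that answer must be within $\epsilon$ of both values, which is impossible.

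Thus $k>\frac12\kappa^2(\rho/2)^lQq^D=\Omega(Qt^D)$, and Lemma 4 completes the proof. □

Under (1), with $d\ge t/\epsilon^2$ and $n$ as above, Theorems 1 and 2 match within a factor $O(\log d)$ for deterministic algorithms, and within $O(\log d\log n)$ in general. If instead $d=t$ and $\epsilon$ is fixed, exact counting of the short itemsets matches Theorem 2. The deterministic optimum is then $\Theta(d^D\log n)$ bits.

One might suspect that the cost comes from the need to agree on numerical estimates. Let us therefore remove them. Call a set of $K$ $l$-itemsets an *$\epsilon$-correct list* if each has support at least $s_K-2\epsilon$, and apply Definition 2 to lists.

**Theorem 3.** *Let $1\le D\le l$, $\epsilon\le E_{D-1}/12$, $K\le1/(36\epsilon)$, $d\ge2t/\epsilon^2$ and $n\ge C(t^l/\epsilon)^{36}$. An order-insensitive algorithm for $\epsilon$-correct lists uses $\Omega(t^D/\epsilon^2)$ bits. For deterministic algorithms the bound is larger by a factor $\log n$.*

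**Proof:** Take $\gamma=1/2$, so that $\kappa=E/8$ and $Q=\lfloor\epsilon^{-2}\rfloor$. There are enough unused items to form disjoint $l$-itemsets $Z_1,\dots,Z_K$. Add these to $\mathcal T$ as transactions, which at most doubles $N$.

Section 4.1 does not use the form of the answers, so it applies to the enlarged list. Suppose that $k$ satisfies the hypothesis of Lemma 6. Apply that lemma to the restrictions of $a_1,\dots,a_k$ to the original list.

To both measures, add mass $3E$ on each of $Z_1,\dots,Z_{K-1}$ and mass $E$ on $Z_K$. The integrals of the $a_j$ still agree. The common total mass is at most

$$1+\frac E{16\epsilon}+3EK\le\Big(\frac1{12}+\frac1{16}+\frac1{12}\Big)\frac E\epsilon<\frac E{4\epsilon}.$$

Under $\nu_1$, the itemsets $Z_1,\dots,Z_{K-1},X$ have mass at least $2E$, and all other $l$-itemsets have mass at most $E$. Under $\nu_0$, the itemsets $Z_1,\dots,Z_K$ have mass at least $E$, and all others have mass at most $E/4$. After normalization, both gaps exceed $3\epsilon$.

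Since $\xi<\epsilon/2$, each of the two databases from Lemma 5 has exactly one $\epsilon$-correct list, and these lists differ. This is a contradiction, and we conclude by Lemma 4 as before. □

### 4.4. Discussion

These results are consistent with the experiment of Wong and Fu. When $s_K-s_{K+1}>2\epsilon$, only one list is correct, so any accurate algorithm finds it in every order. The cost comes from having to be consistent on borderline databases as well.

The restriction to one pass matters. With two passes, $O(t^l/\epsilon)$ counters suffice. One counts the Misra–Gries candidates exactly in the second pass and replaces every support of at most $\epsilon$ by zero. The resulting estimates depend only on the database.

Our definition compares runs with independent randomness. Agreement between runs that share a random seed is a weaker requirement, and the lower bounds do not cover it.

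## 5. Order-insensitive mining in a sliding window

We use the lazy evaluation model of Wong and Fu. The stream is divided into batches of $R$ transactions. The window consists of the last $n_B$ batches, so it has size $n=n_BR$. Once the first window is full, an answer is due after every batch. An algorithm is order-insensitive if, at each such time, it returns with probability at least $2/3$ an $\epsilon$-correct canonical answer determined by the multiset of transactions in the window.

Without this requirement, the method of Lee and Ting (2006), applied to the $l$-subsets, needs $O(t^l/\epsilon)$ words for any number of batches. Wong and Fu keep a local pool for each batch. We show that order-insensitivity forces the resulting factor $n_B$.

**Theorem 4.** *Assume (1), $d\ge t/\epsilon^2$ and $R\ge C(n_Bt^l/\epsilon)^{36}$. There is a deterministic order-insensitive sliding window algorithm that uses $O(n_Bt^D\epsilon^{-2}\log d\log n)$ bits. Every order-insensitive sliding window algorithm uses $\Omega(n_Bt^D/\epsilon^2)$ bits, and a deterministic one uses $\Omega(n_Bt^D\epsilon^{-2}\log n)$ bits.*

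**Proof:** For the upper bound, keep the vector $F$ of Algorithm 1 separately for each batch, and add the vectors of the batches in the window.

For the lower bound, let $\alpha=\gamma/8$ and $b=\lceil\alpha n_B\rceil$, so that $(b-1)R<\alpha n$. Take the list of Section 4.2. Define $g$, $\Phi_A$ and $a_1,\dots,a_k$ as in Section 4.1, using the canonical answers of windows and the new value

$$n_0=(1-\alpha)n-3NM.$$

Lemmas 2 and 3 are unaffected. For large $C$ we have $h\ge16(n_BN)^2$, $Nm\le\sqrt n\le R$ and $\xi<\gamma\epsilon/4$.

Let $x_1,\dots,x_b\in\{0,\dots,m-1\}^N$. For $i<b$, let batch $i$ consist of $x_i$ padded to length $R$. Let batch $b$ begin with $x_b$ padded to length $Nm$. Record the states of $r$ copies at this point, with $r$ as in Lemma 4.

Continue the stream with $z=\lfloor y_j+U+U'\rfloor$ and then with empty transactions. Since $\|z\|_1\le(1-\alpha)n-Nm$, all of $z$ arrives within the first $n$ positions. For each $i\le b$, the window that starts at batch $i$ is therefore the database $x_i+\dots+x_b+z$.

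As in Lemma 4, the recorded states and the random strings determine an estimate $p_{ij}$ of $\Phi_{A_j}(y_j+x_i+\dots+x_b)$ with expected error at most $1/n$. All $bk$ errors are at most $1/(2M)$, except with probability $2bN/h\le1/2$. Fix the random strings so that this holds for at least half of the tuples $(x_1,\dots,x_b)$, and call those tuples good. Since $(bNm)^2/M\le1/2$, a good tuple satisfies

$$\big|\langle a_j,x_i+\dots+x_b\rangle-M\big(p_{ij}-\Phi_{A_j}(y_j)\big)\big|\le1\qquad\text{for all }i,j.$$

Fix the recorded states and choose $x_b,x_{b-1},\dots,x_1$ in this order. Lemma 3 leaves at most $h^{-k}m^N$ choices at each step. Hence $bk\log h\le rS+1$, and the bounds of Lemma 4 hold with $bk$ in place of $k$.

The proof of Lemma 5 now gives two windows with the same canonical answer, whose supports are within $\xi$ of $(1-\alpha)\mu(Y)$ and $(1-\alpha)\mu'(Y)$. If $k$ satisfied the hypothesis of Lemma 6, then by (5) their values of $s_1$ would differ by at least

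$$2\epsilon(1-\gamma/8)(1+\gamma/2)-2\xi\ge2\epsilon(1+\gamma/4)-2\xi>2\epsilon.$$

This is impossible. So $k=\Omega(t^D/\epsilon^2)$, and $b\ge\alpha n_B$ completes the proof. □

## 6. Related work

Frequent itemset mining on streams was studied by Manku and Motwani (2002). Yu et al. (2004) tested several arrival orders for mining with a support threshold, and Wong and Fu (2006) did so for the top $K$ problem. Liberty et al. (2016) and Price (2014) proved lower bounds for itemset summaries, showing that a random sample is nearly optimal in broad parameter ranges. For $D\ge2$, our lower bound exceeds the size of a sample by a factor $t^{D-1}$, up to logarithms.

The closest lower bound is that of Ganguly (2008). He showed that deterministic estimation of item frequencies needs space of order $1/\epsilon^2$ when the stream may contain deletions and may be arbitrarily long. Nelson et al. (2014) studied deterministic linear sketches for the same problem. For $t=l=1$, Theorem 2 obtains the quadratic cost from order-insensitivity alone, with no deletions, on streams of polynomial length, and with randomization allowed.

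Section 4.1 is related to the reductions from streaming algorithms to linear sketches by Ganguly (2008), Li et al. (2014), Hosseini et al. (2019) and Jiang et al. (2026). Kallaugher and Price (2020) gave such a reduction on short streams for deterministic algorithms that compute a function of the frequency vector. These reductions concern updates that can be cancelled, which ours cannot. Feldman et al. (2010) showed that deterministic order-invariant stream computations can be distributed. Recovering the directions that a sketch measures from its responses to random inputs is an idea found in Hardt and Woodruff (2013).

Goldwasser et al. (2020) introduced pseudo-deterministic streaming, where repeated runs on the same stream must agree. Lower bounds are known for counting (Grossman et al., 2023) and for frequency moments (arXiv:2612.17953). That definition lets the answer depend on the order, so the Misra–Gries algorithm satisfies it.

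The use of approximate degree to bound the rank of approximating matrices is due to work in communication complexity, in particular Razborov (2003) and Sherstov (2011). Lemma 6 adapts it to produce two databases with different most frequent itemsets or top supports. We know of no earlier determination of the memory needed for order-insensitive itemset mining, over an entire stream or over a window.

## 7. Conclusion

We asked what it costs to make top $K$ itemset mining independent of the arrival order. For fixed $l$, enough items, long enough streams and $\epsilon$ away from the critical values, the memory is $t^D/\epsilon^2$ up to logarithmic factors, where $D$ is the approximate degree of the AND of $l$ bits. A sliding window of large batches multiplies this by the number of batches.

The remaining logarithmic factors and the behavior at the critical values are open. So are the exact errors at which the exponent changes when only the list is reported. We have not tried to optimize the polynomial bound on the stream length.
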